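# A Localization Transition in Optimal Subspace Inference for the Laplace Approximation of Wide Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Subspace inference makes the Laplace approximation tractable by keeping only $s$ directions of parameter space stochastic. Faller and Martin identified the subspace whose predictive covariance on a test set is closest to the full one. We determine where this subspace places its uncertainty. We consider Gaussian regression with the tangent kernel of an infinitely wide ReLU network of any depth. The $N$ training inputs and at least $N$ test inputs are drawn from one density, bounded above and below, on a sphere of fixed dimension $d$. We prove that the variance of the optimal subspace concentrates on a vanishing fraction of the inputs if and only if $s=o(N^{d/(d+2)})$. This holds even on the test set for which the subspace is optimal. The reason is that its directions are the lowest states of a random Schrödinger operator.

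For uniform inputs, its pointwise credible intervals, rescaled to the correct mean variance, have coverage tending to zero far below this threshold and to the nominal level far above it. In the same setting, the leading eigenvectors of the Gauss-Newton matrix asymptotically attain the optimal mean variance and spread it evenly as soon as $s\to\infty$. We also treat smaller test sets and Matérn kernels.

## 1 INTRODUCTION

A Bayesian neural network reports how much of each prediction is left undetermined by the training data. The linearized Laplace approximation (LA) is a popular way to obtain this number for a trained network (MacKay, 1992; Immer et al., 2021). It requires the inverse of the regularized generalized Gauss-Newton (GGN) matrix, which is usually too large to store. Subspace inference therefore freezes all but $s$ directions in parameter space (Izmailov et al., 2019; Daxberger et al., 2021).

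Faller and Martin (2026) asked which directions should be kept. For a given set of inputs, they found the subspace whose predictive covariance is closest to that of the full LA. They use it as a baseline, approximate it from a subset of the training data, and rank competing subspaces by the trace of the predictive covariance.

These criteria aggregate over inputs, whereas a user sees the variance at one input. The reliability of a subspace thus depends on how its variance is distributed. One might expect an even distribution when training and test inputs have the same law and the full variance is nearly constant. We show that this fails up to a dimension that grows polynomially with the sample size.

We work with Gaussian regression and random inputs on a sphere of fixed dimension. The Jacobian kernel is that of an infinitely wide ReLU network, or more generally a rotation invariant kernel with a regular power law spectrum. Our contributions are the following.

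1. We identify the optimal subspace with the bottom of the spectrum of a random Schrödinger operator. Its potential is the discrepancy between the training and test samples (Lemma 1).
2. We find the critical dimension $s_*$. The variance concentrates on a vanishing fraction of the inputs if and only if $s=o(s_*)$ (Theorem 1). For Matérn kernels of integer order, the share left for all other inputs is stretched exponentially small (Theorem 2).
3. For uniform inputs, we compute the variance at almost all inputs when $s\gg s_*$. We show that the trace does not register the transition to leading order, and that the leading GGN eigenvectors avoid localization at no asymptotic cost in mean variance (Theorem 3).
4. We deduce that a single stochastic parameter can beat the optimal subspace of dimension $N^c$ at almost all inputs. For uniform inputs, the coverage of rescaled intervals moves from zero to the nominal level as $s$ crosses $s_*$ (Corollaries 1 and 2).

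Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 states the theorems, and Section 5 draws the consequences for uncertainty quantification. The theorems are proved in the Appendix.

## 2 RECENT WORK

**Subspace Laplace Approximations.** Our starting point is the optimal subspace of Faller and Martin (2026). Related goal-oriented optima for linear inverse problems are due to Spantini et al. (2017). Raha et al. (2026) analyze an averaged predictive variance for subsets of parameters. Fifen et al. (2026) report that low rank subspace methods undercover, and they add variance on the complement. Edeling and Coveney (2026) use subspaces built from the curvature. To our knowledge, no earlier result describes how the variance of the optimal subspace is distributed over the inputs.

**Wide Networks and Gaussian Processes.** The tangent kernel was introduced by Jacot et al. (2018). Its spectrum for ReLU networks was determined by Geifman et al. (2020) and Bietti and Bach (2021). The effective dimension $s_{\rm eff}$ defined below is familiar from sparse Gaussian process regression (Nieman et al., 2022), and the sum $t_\infty$ from learning curves (Sollich and Halees, 2002). The scale $s_*$ is polynomially smaller than $s_{\rm eff}$ and appears to be new in this context. Cai et al. (2024) study how the entries of a posterior covariance depend on the design.

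**Random Schrödinger Operators.** Disorder localizes the low energy states of such operators (Anderson, 1958), and these states come from rare wells of the potential (Lifshitz, 1964; Halperin and Lax, 1966). Rigorous results include Germinet et al. (2007) for Poisson potentials and Dumaz and Labbé (2020) for white noise in one dimension. We borrow the picture of rare wells and the division into good and bad cells from this literature, see Stollmann (2001). Those theorems do not apply directly here. Our operator is nonlocal and of order larger than $d$, and its potential consists of point masses of both signs.

## 3 TERMINOLOGY AND BACKGROUND

**Setup and Notation.** We consider a network $f_\theta$ with one output, Gaussian noise of variance $\sigma^2$ and prior precision $\lambda$. Both $\sigma$ and $\lambda$ are fixed. The inputs lie on the unit sphere $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge1$, with uniform distribution $\nu_0$. We write $\mu(f)=\int f\,d\mu$ for a signed measure $\mu$, and $\|f\|^2=\nu_0(f^2)$. The empirical distribution of the training inputs $x_1,\dots,x_N$ is $\nu_{\mathcal D}$. That of a set $X$ of $n$ inputs is $\nu_X$.

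**Laplace Approximation and Subspace Models.** Let $J_x$ be the parameter gradient of the trained network at $x$, written as a row. The full LA has covariance and epistemic variance

$$\Psi=\Big(\lambda\mathbb 1+\sigma^{-2}\sum_{i=1}^N J_{x_i}^\top J_{x_i}\Big)^{-1},\qquad v(x)=J_x\Psi J_x^\top .$$

The subspace model spanned by the $s$ columns of $P$ has variance

$$v_P(x)=J_xP(P^\top\Psi^{-1}P)^{-1}P^\top J_x^\top\le v(x).$$

Let $U_s$ contain $s$ dominant eigenvectors of $\Sigma_X=J_X\Psi J_X^\top$. Faller and Martin (2026) show that

$$P^*=\Psi J_X^\top U_s \tag{1}$$

minimizes the Frobenius error of the predictive covariance on $X$. It also maximizes the trace criterion $n\,\nu_X(v_P)$. We write $v_s=v_{P^*}$. Ties between eigenvalues may be broken arbitrarily.

**Kernels.** The functions $v$ and $v_s$ depend on the network only through $k(x,x')=J_xJ_{x'}^\top$. We may therefore let $J_x$ take values in a Hilbert space. We assume:

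**(K)** The kernel is rotation invariant. Its eigenvalues $k_\ell$ on spherical harmonics of degree $\ell$ are positive and satisfy
$$k_\ell=c_\pm\,\ell^{-2\alpha}\big(1+O(1/\ell)\big),\qquad \alpha>d/2,$$
where $c_\pm>0$ may depend on the parity of $\ell$.

Our main example is the tangent kernel $k^{(h)}$ of a ReLU network with $h\ge1$ hidden layers and trainable biases initialized at zero. For inputs at angle $\vartheta_0$ and bias scale $b>0$, it is given by $k^{(0)}=\cos\vartheta_0+b$ and

$$\cos\vartheta_h=\frac{\sin\vartheta_{h-1}+(\pi-\vartheta_{h-1})\cos\vartheta_{h-1}}{\pi},\qquad k^{(h)}=k^{(h-1)}\Big(1-\frac{\vartheta_{h-1}}\pi\Big)+\cos\vartheta_h+b. \tag{2}$$

It satisfies (K) with $2\alpha=d+1$, see Appendix D. Another example is the Matérn kernel of order $\alpha$, for which $k_\ell\propto(\kappa^2+\ell(\ell+d-1))^{-\alpha}$ with $\kappa>0$ (Borovitskiy et al., 2020).

**Designs.** Our second assumption concerns the inputs.

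**(D)** The training inputs are independent with law $\nu$, where $0<\rho_-\le d\nu/d\nu_0\le\rho_+<\infty$. The set $X$ is one of the following:

- **(T)** an independent test sample from $\nu$;
- **(S)** a random subset of $n\le N/2$ training inputs;
- **(A)** all training inputs.

Moreover $m=\min(n,N)$ satisfies $m\ge N^{d/(2\alpha)+\zeta}$ for a fixed $\zeta>0$.

Design (T) gives the baseline of Faller and Martin. Design (S) gives their feasible construction when the exact $\Psi$ is used. We define

$$s_{\rm eff}=N^{d/(2\alpha)},\qquad s_*=\begin{cases}(N^2/m)^{d/(4\alpha-d)}&\text{in (T) and (S)},\\ 1&\text{in (A)}.\end{cases} \tag{3}$$

By (D), $s_*\le s_{\rm eff}\le n$ and $s_*/s_{\rm eff}\to0$. For ReLU networks in design (T) with $n\ge N$, we have $s_*=N^{d/(d+2)}$ and $s_{\rm eff}=N^{d/(d+1)}$.

Limits refer to $N\to\infty$. Constants $c,C>0$ depend only on $d,k,\lambda,\sigma,\rho_\pm,\zeta$ and may change from line to line. From now on, $\mu$ stands for either $\nu$ or $\nu_X$. Each statement thus applies both to unseen inputs and to those used in (1).

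## 4 THE OPTIMAL SUBSPACE MODEL AT INDIVIDUAL INPUTS

**A Random Schrödinger Operator.** On the reproducing kernel Hilbert space of $k$, define the quadratic forms $A,Q$ and the signed measure $V$ by

$$A(f)=\lambda\sigma^2\|f\|_k^2,\qquad Q(f)=A(f)+N\nu_{\mathcal D}(f^2),\qquad V=N(\nu_{\mathcal D}-\nu_X).$$

**Lemma 1.** *The subspace (1) corresponds to the span $\mathcal S_s$ of $\nu_X$-orthonormal functions $\psi_1,\dots,\psi_s$ that satisfy*

$$A(\psi_j,f)+V(\psi_jf)=h_j\,\nu_X(\psi_jf)\quad\text{for all }f, \tag{4}$$

$$h_j=\min_{\dim\mathcal U=j}\ \max_{0\ne f\in\mathcal U}\ \frac{A(f)+V(f^2)}{\nu_X(f^2)}>-N. \tag{5}$$

*Here a quotient with zero denominator is $+\infty$. The variance is*

$$v_s(x)=\sigma^2\sup_{0\ne f\in\mathcal S_s}\frac{f(x)^2}{Q(f)}=\sigma^2\sum_{j\le s}\frac{\psi_j(x)^2}{N+h_j}. \tag{6}$$

To see this, identify a vector $w$ in the closed span of the $J_x^\top$ with the function $f(x)=J_xw$. Then $\sigma^2w^\top\Psi^{-1}w=Q(f)$, which gives the first equality in (6). The matrix $\Sigma_X$ is almost surely positive definite by (K). If $\Sigma_Xu=\Lambda u$ and $w=\Psi J_X^\top u$, then $\Psi^{-1}w=\Lambda^{-1}J_X^\top J_Xw$. Since $Q(f)=A(f)+V(f^2)+N\nu_X(f^2)$, this is (4) with $N+h_j=\sigma^2n/\Lambda$. The remaining claims follow from the min-max principle and orthogonality.

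The prior thus plays the role of kinetic energy, and the sampling discrepancy $V$ that of a potential. This suggests the value of $s_*$. A normalized bump of width $1/L$ has kinetic energy of order $L^{2\alpha}$. In designs (T) and (S), its potential energy fluctuates on the scale $(N^2L^d/m)^{1/2}$. The two balance when $L^d=s_*$.

### 4.1 The Critical Dimension

**Theorem 1 (Localization transition).** *Assume (K) and (D).*

*(a) Let $1\le s\le s_*$ and $\delta=s/s_*$. With probability at least $1-C\delta^c$, there is a set $\Omega\subset\mathbb S^d$ with*

$$\mu(\Omega)\le C\delta^c\qquad\text{and}\qquad \mu(1_{\Omega^c}v_s)\le C\delta^c\,\mu(v_s). \tag{7}$$

*(b) For all $\delta_0,\beta>0$ there are $\beta'>0$ and $N_0$ with the following property. If $N\ge N_0$ and $\delta_0s_*\le s\le n$, then with probability at least $1-\beta$ every measurable $\Omega$ with $\mu(\Omega)\le\beta'$ satisfies $\mu(1_\Omega v_s)\le\beta\,\mu(v_s)$.*

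So a vanishing fraction of the inputs carries almost all of the variance exactly when $s=o(s_*)$. In design (A) this never happens. When $A$ is a differential operator, the effect is much stronger.

**Theorem 2 (Exponential localization).** *Assume (D), and let $k$ be a Matérn kernel of integer order $\alpha>d/2$. Then Theorem 1(a) holds with the second bound in (7) replaced by*
$$\mu(1_{\Omega^c}v_s)\le C\exp(-\delta^{-c})\,\mu(v_s).$$

Both theorems are proved in Appendix B.

### 4.2 Subspaces That Spread Their Variance Evenly

Let $a_1\le a_2\le\dots$ be the numbers $\lambda\sigma^2/k_\ell$, listed with multiplicity. Counting spherical harmonics gives $a_j\sim c\,j^{2\alpha/d}$. Put

$$t_s=\sum_{j\le s}\frac{\sigma^2}{a_j+N}\asymp\frac{\min(s,s_{\rm eff})}{N}.$$

Note that $t_s/t_\infty\to1$ if and only if $s/s_{\rm eff}\to\infty$.

**Theorem 3 (Uniform inputs).** *Assume (K), (D) and $\nu=\nu_0$. The following hold in probability.*

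*(a) We have $\sup_x|v(x)/t_\infty-1|\to0$ and $\max_{s\le n}|\mu(v_s)/t_s-1|\to0$. Uniformly in $s$, every $P$ with $s$ columns satisfies $\nu(v_P)\le(1+o(1))t_s$.*

*(b) If $s\le n$ and $s/s_*\to\infty$, then $\mu(|v_s/t_s-1|)\to0$.*

The proof is in Appendix C. For ReLU networks with uniform inputs and $n\ge N$ test inputs, we obtain three regimes.

| Subspace dimension | $v_s(x)/v(x)$ at a typical input |
|---|---|
| $s\ll N^{d/(d+2)}$ | $o(s/s_{\rm eff})$, far below its mean |
| $N^{d/(d+2)}\ll s\ll N^{d/(d+1)}$ | $(1+o(1))\,t_s/t_\infty\asymp s/s_{\rm eff}$ |
| $s\gg N^{d/(d+1)}$ | $1-o(1)$ |

By part (a), the full LA is asymptotically no more uncertain on $\Omega$ than elsewhere. The localization is created by the optimization over subspaces. Part (a) also shows that all three designs give the same mean variance to leading order, whether or not they are localized.

In design (A), a singular value decomposition of $J_X$ shows that $P^*$ spans the $s$ leading eigenvectors of the GGN matrix. These require neither test inputs nor the inverse $\Psi$, the two obstacles named by Faller and Martin. Under the assumptions of Theorem 3, they are asymptotically optimal on unseen inputs, and their variance is even whenever $s\to\infty$.

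**Limitations.** We treat Gaussian regression in fixed input dimension and assume the form of the Jacobian kernel. Feature learning, classification and approximations to $\Psi$ are not covered. We give no bound on the width needed to approach the kernel limit, and we do not optimize the exponent $c$. Localization refers here to the variance of the whole subspace. We do not claim that each $\psi_j$ has a single centre.

## 5 UNCERTAINTY QUANTIFICATION

**Comparison With One Stochastic Parameter.** The model in which only the output bias is stochastic has variance $b\sigma^2/(\lambda\sigma^2+bN)\sim\sigma^2/N$ at every input. Every subspace model underestimates $v(x)$. By the next result, this one-parameter model is therefore closer to the full LA at almost all inputs than the optimal subspace of dimension $N^c$.

**Corollary 1.** *Assume (K) and (D) with design (T) or (S), and draw $x$ from $\mu$. There is $c>0$ such that $Nv_s(x)\to0$ in probability whenever $s\le N^c$. For the kernels of Theorem 2, there is $C$ such that $N^Kv_s(x)\to0$ in probability for every $K$ whenever $s\le s_*/(\log N)^C$.*

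*Proof.* By (13) below, $\mu(v_s)\le Cs/N$ with probability tending to one. So (7) gives $\mu(1_{\Omega^c}Nv_s)\le Cs(s/s_*)^c$. Since $s_*\ge N^{d/(4\alpha-d)}$, this bound and $\mu(\Omega)$ tend to zero when $s$ is at most a small power of $N$. In the second case, a large $C$ gives $\exp(-\delta^{-c})\le\exp(-\log^2N)$. Markov's inequality concludes both cases. ∎

**Coverage After Rescaling.** Overconfident subspace models are often widened by a temperature (Izmailov et al., 2019). Consider the factor $\tau=\nu_X(v)/\nu_X(v_s)$, which restores the trace of the full LA exactly. Take the interval of half-width $z\sqrt{\tau v_s(x)}$ around the prediction. Averaged over inputs, it contains the network output under the full LA with probability

$$\mathrm{cov}_s=\mu\Big(2\Phi\big(z\sqrt{\tau v_s/v}\big)-1\Big),$$

where $\Phi$ is the standard normal distribution function.

**Corollary 2.** *Assume (K), (D) and $\nu=\nu_0$, and fix $z>0$. In probability,*
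$$\mathrm{cov}_s\to\begin{cases}0&\text{if }s/s_*\to0,\\ 2\Phi(z)-1&\text{if }s/s_*\to\infty.\end{cases}$$

*Proof.* By Theorem 3(a), $\tau v_s/v=(1+o(1))v_s/t_s$ uniformly in the input. In $\mu$-measure, this tends to $0$ in the first case by Theorem 1(a), and to $1$ in the second by Theorem 3(b). ∎

For example, take a ReLU network with uniform inputs and $1\ll s\ll N^{d/(d+2)}$. The rescaled 95% intervals of the test-optimal subspace have coverage tending to 0%. Those of the GGN eigenspace of the same dimension have coverage tending to 95%. The trace criterion on the test set nevertheless ranks the former first.

## 6 CONCLUSION

In the kernel regime studied here, a small optimal subspace spends its dimensions on rare regions where test inputs happen to be overrepresented relative to training inputs. This lasts up to the critical dimension $s_*$, and it leaves almost all inputs with a negligible share of the variance.

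For uniform inputs, localization gains nothing in trace to leading order, and the leading GGN eigenvectors avoid it. Comparisons of subspace models should therefore report how the variance is distributed over the inputs alongside its trace.

# Supplementary Materials

## A AUXILIARY RESULTS

We use two standard inequalities. Let $S$ be a sum of independent centred variables $S_i$ with $|S_i|\le a$ and $\sum_i\mathbb E|S_i|^2=\varsigma^2$.

- **Bernstein's inequality in a Hilbert space** (Pinelis, 1994, Theorem 3.4): $\mathbb P(|S|>t)\le2\exp\big(-t^2/(2\varsigma^2+2at/3)\big)$.
- **Kolmogorov's lower bound for real variables** (Ledoux and Talagrand, 1991, Lemma 8.1): there are absolute constants $K_0,\epsilon_0>0$ such that $\mathbb P(S>t)\ge\exp(-t^2/\varsigma^2)$ whenever $t\ge K_0\varsigma$ and $ta\le\epsilon_0\varsigma^2$.

We also write $A$ for the operator that multiplies harmonics of degree $\ell$ by $A_\ell=\lambda\sigma^2/k_\ell$. Let $Y_j$ be orthonormal harmonics with $AY_j=a_jY_j$. Put $M=N^2/m$ and $\gamma=\rho_-/\rho_+$. For an energy $E\ge1$ define

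$$L=E^{1/(2\alpha)},\qquad u=u(E)=\frac{E^2}{ML^d},\qquad \mathcal E_E(f)=A(f)+E\|f\|^2 .$$

By (D), $u(N)\ge N^\zeta$. In designs (T) and (S) we have $u=(L^d/s_*)^{(4\alpha-d)/d}$. Assumption (K) and the addition theorem for spherical harmonics give

$$\mathcal E_E(f)\asymp\|(L^2-\Delta)^{\alpha/2}f\|^2,\qquad \sup_f\frac{f(x)^2}{\mathcal E_E(f)}=\sum_j\frac1{a_j+E}\asymp\frac{L^d}E. \tag{8}$$

The *cells* at energy $E$ are the Voronoi cells $I$ of a maximal $1/L$-separated set. There are $\asymp L^d$ of them. Each lies between the balls of radii $1/(2L)$ and $1/L$ around its centre. Fix smooth functions $\chi_I$ that equal $1$ on $I$, are supported in the ball of radius $2/L$, and satisfy $|\nabla^j\chi_I|\le C_jL^j$. Then, for some $C_0\ge1$,

$$\sum_I\mathcal E_E(\chi_If)\le C_0\,\mathcal E_E(f). \tag{9}$$

Indeed, for every integer $q\ge0$, the map $f\mapsto(\chi_If)_I$ is bounded uniformly in $L$ for the norm $\|(L^2-\Delta)^qf\|$. This follows from bounded overlap, the Leibniz rule and the elliptic estimate $\sum_{j\le2q}L^{2q-j}\|\nabla^jf\|\le C_q\|(L^2-\Delta)^qf\|$. Interpolation and (8) give (9).

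Each of the measures $V$, $N(\nu_{\mathcal D}-\nu)$ and $N(\nu_X-\nu)$ has the form

$$W=\sum_iw_i(\delta_{\xi_i}-\nu),\qquad \sum_iw_i^2\le2M,\qquad |w_i|\le M/N, \tag{10}$$

with independent $\xi_i\sim\nu$ and deterministic weights. For $V$ the weights sum to zero. Their squares sum to $N^2/n+N$ in design (T) and to $N^2/n-N$ in design (S), and both values are at least $M/2$. In design (A) we have $V=0$.

### A.1 Bad Cells Are Rare

**Lemma 2.** *Let $W$ be as in (10), $1\le E\le N$, $0<\epsilon\le1$ and $\epsilon^2u\ge1$.*

*(a) There is a random union $\Omega_0$ of cells, called bad, such that $|W(1_{\Omega_0^c}f^2)|\le\epsilon\,\mathcal E_E(f)$ for all $f$.*

*(b) There is a random subspace $\mathcal W$ of finite codimension $r$ on which $|W(f^2)|\le2\epsilon\,\mathcal E_E(f)$.*

*The expected number of bad cells and $\mathbb Er$ are both at most $CL^de^{-c\epsilon^2u}$.*

*Proof.* Work in the Hilbert space with squared norm $\mathcal E_E$, and let $g_x$ represent evaluation at $x$. The form $W(1_If^2)$ is represented by

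$$B_I=\sum_iw_i(Z_i-\mathbb EZ_i),\qquad Z_i=1_I(\xi_i)\,g_{\xi_i}\otimes g_{\xi_i}.$$

By (8), each summand has Hilbert-Schmidt norm at most $CML^d/(NE)\le C/u$. The second moments of these norms sum to at most $CML^{-d}(L^d/E)^2=C/u$. Bernstein's inequality gives

$$\mathbb P\big(\|B_I\|_{\rm HS}>y\epsilon/C_0\big)\le2e^{-c\epsilon^2uy}\qquad(y\ge1).$$

Call $I$ bad if $\|B_I\|_{\rm HS}>\epsilon/C_0$. The case $y=1$ bounds the expected number of bad cells. Since $W(1_If^2)=W(1_I(\chi_If)^2)$, part (a) follows from (9).

For the same reason, the form $W(1_{\Omega_0}f^2)$ is the pullback of $\bigoplus_{I\text{ bad}}B_I$ under $f\mapsto(\chi_If)_I$. Its squared Hilbert-Schmidt norm is therefore at most $C_0^2\sum_{I\text{ bad}}\|B_I\|_{\rm HS}^2$. Let $\mathcal W$ be the orthogonal complement of its eigenvectors with eigenvalues exceeding $\epsilon$ in modulus. Then (b) holds and

$$r\le\sum_{I\text{ bad}}\big(C_0\|B_I\|_{\rm HS}/\epsilon\big)^2 .$$

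Integrating the tail bound gives the estimate for $\mathbb Er$. ∎

### A.2 A Global Estimate

Apply Lemma 2 with $E=N$ and $\epsilon=\epsilon_N:=N^{-\zeta/4}$ to the two centred empirical measures. With probability at least $1-C/N$, neither has a bad cell. Call this event $\mathcal G$. On $\mathcal G$, for all $f$,

$$N|\nu_{\mathcal D}(f^2)-\nu(f^2)|\le\epsilon_N\mathcal E_N(f),\qquad N|\nu_X(f^2)-\nu(f^2)|\le\epsilon_N\mathcal E_N(f). \tag{11}$$

From now on $N$ is large, in particular $\epsilon_N\le\gamma/8$. All pathwise estimates are made on $\mathcal G$, while expectations remain unconditional. From (11),

$$\tfrac\gamma2\,\mathcal E_N\le Q\le C\mathcal E_N,\qquad \mu(f^2)\le C\,\mathcal E_E(f)/E\quad(1\le E\le N). \tag{12}$$

In particular $N+h_j=Q(\psi_j)\ge cN$. We also have

$$\sup_xv(x)\le\frac{Cs_{\rm eff}}N,\qquad |\nu(v_s)-\nu_X(v_s)|\le\frac{C\epsilon_Ns}N,\qquad \frac{c\min(s,s_{\rm eff})}N\le\mu(v_s)\le\frac{Cs}N. \tag{13}$$

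The upper bounds follow from $v(x)=\sigma^2\sup_ff(x)^2/Q(f)$ together with (6), (8), (11) and (12).

For the lower bound, let $j\le s_{\rm eff}$. On the span of $Y_1,\dots,Y_j$ we have $Q(f)\le CN\|f\|^2$ and, by (11), $\nu_X(f^2)\ge c\|f\|^2$. So (5) gives $N+h_j\le CN$. This proves the bound for $\nu_X$ and $s\le s_{\rm eff}$. The middle estimate transfers it to $\nu$, and monotonicity of $v_s$ extends it to larger $s$.

### A.3 Deep Wells Exist

**Lemma 3.** *In designs (T) and (S) there are constants $c,C,C_1$ with the following property. If $u\ge1$ and $E\le cN$, then $h_j\le-E$ for all $j\le cL^de^{-C_1u}$, on $\mathcal G$ and outside an event of probability at most $Ce^{C_1u}/L^d$.*

*Proof.* Place in each cell a smooth bump $\phi_I$ of radius at most $1/(2L)$, with $\|\phi_I\|=1$ and $|\nabla^j\phi_I|\le C_jL^{j+d/2}$. The supports are disjoint. Hence $\|(L^2-\Delta)^qf\|\le C_qL^{2q}\|f\|$ on their span, for every integer $q\ge0$. By interpolation and (8), $\mathcal E_E(f)\le CE\|f\|^2$ there. With (12), this gives a constant $C_2$ such that

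$$A(f)+E\nu_X(f^2)\le C_2E\|f\|^2\quad\text{on the span of the }\phi_I.$$

Call $I$ *deep* if $V(\phi_I^2)\le-C_2E$. On the span of the deep bumps, $A(f)+V(f^2)\le-E\nu_X(f^2)$. By (5), it remains to count the deep cells.

The variable $V(\phi_I^2)$ is a sum of independent centred terms bounded by $a=CML^d/N$. Its variance is $\varsigma^2\asymp ML^d=E^2/u$. Take $t=C_2E$. Enlarging $C_2$ ensures $t\ge K_0\varsigma$, and $ta/\varsigma^2\le CE/N\le\epsilon_0$ if $c$ is small. Kolmogorov's bound shows that each cell is deep with probability at least $e^{-C_1u}$.

For fixed $i$, the vector $(w_i\phi_I(\xi_i)^2)_I$ has at most one nonzero entry, and its sign is fixed. Let $F_1,F_2$ be increasing functions of disjoint sets of its coordinates. Then $F_1-F_1(0)$ and $F_2-F_2(0)$ have the same fixed sign and zero product, so their covariance is nonpositive. The vector is therefore negatively associated.

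Negative association passes to sums of independent vectors (Joag-Dev and Proschan, 1983). So the events that cells are deep are pairwise nonpositively correlated, and the variance of their number is at most its mean. Chebyshev's inequality finishes the proof. ∎

### A.4 A Resolvent of Finite Range

We use the finite propagation method of Cheeger et al. (1982).

**Lemma 4.** *For $E,R\ge1$ there is an operator $G$, which multiplies harmonics of degree $\ell$ by a number $G_\ell$, with two properties.*

*(a) For all $\ell$, $|(A_\ell+E)G_\ell-1|\le\eta$, where $\eta=C(1/R+1/L)$. For a Matérn kernel of integer order, one can take $\eta=Ce^{-cR}$.*

*(b) If a finite signed measure $W$ is supported in a closed set $Z$, then $GW$ vanishes at distance greater than $R/L$ from $Z\cup(-Z)$.*

*Proof.* Let $\omega_\ell^2=\kappa^2+\ell(\ell+d-1)$, with $\kappa=1$ if $k$ is not a Matérn kernel. By (K), $A_\ell=A_\pm\omega_\ell^{2\alpha}(1+O(1/\omega_\ell))$ for constants $A_\pm>0$. Since $2\alpha>1$,

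$$\Big|\frac{A_\ell+E}{A_\pm\omega_\ell^{2\alpha}+E}-1\Big|\le\frac{C\omega_\ell^{2\alpha-1}}{\omega_\ell^{2\alpha}+L^{2\alpha}}\le\frac CL. \tag{14}$$

The left side is zero for Matérn kernels.

Put $F_\pm(t)=1/(1+A_\pm|t|^{2\alpha})$ and $|F|_*=\sup_t(1+|t|)^{2\alpha}|F(t)|$. Fix an even Schwartz function $\varphi$ of integral one whose Fourier transform is supported in $[-1,1]$. Let $\mathcal M$ be convolution with $R\varphi(R\,\cdot)$. The mean value theorem gives

$$|F(t)-F(t-y)|\le|y|(1+|y|)^{2\alpha}(1+|t|)^{-2\alpha}|F'|_*,$$

and hence $|(1-\mathcal M)F|_*\le CR^{-1}|F'|_*$.

For $q\ge1$ set $\tilde F_\pm=F_\pm-(1-\mathcal M)^qF_\pm$. This function is even and integrable, and its Fourier transform is supported in $[-R,R]$. For $q=1$ we get $|\tilde F_\pm-F_\pm|_*\le C/R$.

For integer $\alpha$, the function $F_\pm$ is rational without real poles, so Cauchy's estimate gives $|F_\pm^{(q)}|_*\le C^{q+1}q!$. Thus $|\tilde F_\pm-F_\pm|_*\le C(Cq/R)^q$. This is at most $Ce^{-cR}$ for $q=\max(1,\lfloor c'R\rfloor)$ with small $c'$.

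Define $G_\ell=E^{-1}\tilde F_\pm(\omega_\ell/L)$, with the sign given by the parity of $\ell$. The bounds above and (14) prove (a).

By Fourier inversion, $G$ is a superposition of the operators $\cos(t\sqrt{\kappa^2-\Delta})$ with $|t|\le R/L$, composed with the projections onto even and odd functions. The former enlarge supports by at most $|t|$. The latter add at most the antipodal set. This proves (b). ∎

## B THE LOCALIZATION TRANSITION

### B.1 Proof of Theorem 1(a) and Theorem 2

By enlarging $C$, we may assume that $\delta$ is smaller than a fixed constant. Then the design is (T) or (S), and $N\ge1/\delta$ is large. The proof has four parts:

1. All $s$ directions have very negative energy.
2. The bad cells at this energy have a small neighbourhood $\Omega$.
3. Each direction is small outside $\Omega$, relative to its energy norm.
4. The total kinetic energy is bounded.

**Part 1.** Define $E_0$, with associated $L_0$, by

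$$u(E_0)=\frac{\log(1/\delta)}{2C_1}.$$

Then $L_0^d\ge s_*$. Also $E_0/N$ is small, because $u(E_0)/u(N)\le CN^{-\zeta}\log N$. Since $L_0^de^{-C_1u(E_0)}\ge s\delta^{-1/2}$, Lemma 3 gives

$$h_1\le\dots\le h_s\le-E_0$$

outside an event of probability $C\delta^{1/2}$. Thus $Q(f)\le N\nu_X(f^2)$ on $\mathcal S_s$. With (12), every $f\in\mathcal S_s$ satisfies

$$V(f^2)\le-A(f),\qquad A(f)\le N\nu_X(f^2),\qquad\|f\|^2\le\tfrac2\gamma\,\nu_X(f^2). \tag{15}$$

**Part 2.** Apply Lemma 2(a) to $V$ with energy $E_0$ and $\epsilon=\gamma/8$. The expected number of bad cells is at most $CL_0^d\delta^{c_1}$ for some $c_1>0$. Let $R=\lceil\delta^{-c_1/(4d)}\rceil$. Define $\Omega$ as the union of all cells within distance $R^2/L_0$ of $\Omega_0\cup(-\Omega_0)$.

Each bad cell contributes at most $CR^{2d}$ cells to $\Omega$. By (12), every cell satisfies

$$\mu(I)\le\mu(\chi_I^2)\le C\mathcal E_{E_0}(\chi_I)/E_0\le CL_0^{-d}.$$

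Markov's inequality gives $\mu(\Omega)\le C\delta^{c_1/4}$ outside an event of probability $C\delta^{c_1/4}$.

**Part 3.** Fix $j\le s$, and write $\psi=\psi_j$, $E=-h_j\in[E_0,N)$ and $\bar E=\rho_+E$. Equation (4) reads

$$(A+\bar E)\psi=-\psi W_0-\psi1_{\Omega_0}V,\qquad W_0=1_{\Omega_0^c}V+E(\nu_X-\nu)+(E\nu-\bar E\nu_0).$$

We bound the three terms of $W_0$ by Lemma 2(a), by (11) and by the density bounds. Since $(E/N)\mathcal E_N\le\mathcal E_{\bar E}$, we obtain

$$|W_0(f^2)|\le\Big(\frac\gamma8+\frac\gamma8+1-\gamma\Big)\mathcal E_{\bar E}(f)=\Big(1-\frac{3\gamma}4\Big)\mathcal E_{\bar E}(f).$$

Let $G$ be the operator of Lemma 4 for $\bar E$ and $R$. Its range is at most $R/L_0$. Since $1/L_0\le\delta^{1/d}$, its error satisfies $\eta\le C\delta^c\le\gamma/4$. Hence $Tf=-G(fW_0)$ has norm at most

$$(1+\gamma/4)(1-3\gamma/4)\le1-\gamma/2$$

with respect to $\mathcal E_{\bar E}^{1/2}$. Applying $G$ to the equation for $\psi$ gives

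$$\psi=e+T\psi-G(\psi1_{\Omega_0}V),\qquad e=\psi-G(A+\bar E)\psi,$$

where $\mathcal E_{\bar E}(e)\le\eta^2\mathcal E_{\bar E}(\psi)$. Iterating $R$ times yields

$$\psi=\Big(\sum_{i<R}T^ie+T^R\psi\Big)-\sum_{i<R}T^iG(\psi1_{\Omega_0}V).$$

Each term of the last sum arises from a measure on $\Omega_0$ through at most $R$ applications of $G$. Multiplication by $W_0$ does not enlarge supports. By Lemma 4(b), the last sum therefore vanishes outside $\Omega$.

The bracket has $\mathcal E_{\bar E}$-norm at most $\eta'$ times that of $\psi$, where $\eta'=2\eta/\gamma+(1-\gamma/2)^R$. By (12) and (15),

$$\mu(1_{\Omega^c}\psi_j^2)\le C\eta'^2\,\frac{\mathcal E_{\bar E}(\psi_j)}E\le C\eta'^2\Big(1+\frac{A(\psi_j)}{E_0}\Big). \tag{16}$$

Uniformly in $j$, we can take $\eta'\le C\delta^c$ under (K), and $\eta'\le Ce^{-cR}$ for the kernels of Theorem 2.

**Part 4.** Let $\tilde a_1,\dots,\tilde a_s$ be the eigenvalues of the form $A$ on $\mathcal S_s$ relative to $\nu_X$. They sum to $\sum_jA(\psi_j)$, and they are at most $N$ by (15).

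For $E_0\le E\le N$, let $\mathcal W$ and $r(E)$ be given by Lemma 2(b) for $V$ and $\epsilon=\gamma/8$. On the span of the eigenvectors with $\tilde a_i>E$, (15) gives $\mathcal E_E(f)\le(3/\gamma)A(f)$, and hence $V(f^2)\le-(\gamma/3)\mathcal E_E(f)$. This span meets $\mathcal W$ only in zero. So at most $r(E)$ of the $\tilde a_i$ exceed $E$. For any $E_1\ge E_0$, it follows that

$$\sum_{j\le s}A(\psi_j)\le sE_1+E_1\sum_{l\ge0:\ 2^lE_1\le N}2^l\,r(2^lE_1).$$

Since $L^d=s_*u^{d/(4\alpha-d)}$, Lemma 2 gives $\mathbb Er(E)\le Cs_*e^{-c_2u(E)}$ for some $c_2>0$. Choose $E_1$ as a constant multiple of $E_0$ with $c_2u(E_1)\ge2\log(1/\delta)$. Because $u(2^lE_1)\ge2^lu(E_1)$, the sum over $l$ has expectation at most $Cs_*\delta^2=Cs\delta$. Hence $\sum_jA(\psi_j)\le CsE_0$ outside an event of probability $C\delta$.

Now sum (16) over $j$, and use (6), the bound $N+h_j\ge cN$ and (13). This gives

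$$\mu(1_{\Omega^c}v_s)\le C\eta'^2s/N\le C\eta'^2\mu(v_s).$$

The excluded events, including the complement of $\mathcal G$, have total probability at most $C\delta^c$. The two bounds on $\eta'$ give Theorem 1(a) and Theorem 2. ∎

### B.2 Proof of Theorem 1(b)

We split into low and high frequencies, as in Rumin (2011). Let $K,K'\ge1$ be constants to be chosen, and put $E=Ks^{2\alpha/d}$ and $E'=K'E$.

If $E'>N$, then $s\ge(KK')^{-d/(2\alpha)}s_{\rm eff}$. In this case (13) bounds $\sup_xv_s(x)/\mu(v_s)$ by a constant depending on $K,K'$, which proves the claim. So assume $E'\le N$. Then $s\le s_{\rm eff}$.

Apply Lemma 2(b) to $V$ with energy $E$ and $\epsilon=1/8$. In design (A), take the whole space as $\mathcal W$. In the other designs,

$$L^d=K^{d/(2\alpha)}s,\qquad u\ge\big(\delta_0K^{d/(2\alpha)}\big)^{(4\alpha-d)/d}.$$

So $\mathbb Er/s$ is arbitrarily small for large $K$. We may assume $r\le s$.

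Use an $s$-dimensional subspace of $\mathcal W\cap\mathrm{span}(Y_1,\dots,Y_{2s})$ in (5). There $A(f)+V(f^2)\le CE\|f\|^2$ and $\nu_X(f^2)\ge c\|f\|^2$, so $h_s\le CE$. For $f\in\mathcal S_s\cap\mathcal W$, (11) then gives

$$\tfrac34A(f)-\tfrac14E\|f\|^2\le CE\,\nu_X(f^2)\le CE\|f\|^2+C\epsilon_NA(f).$$

Thus $A(f)\le CE\|f\|^2\le CE\,Q(f)/N$, with $C$ independent of $K$ and $K'$.

Extend a $Q$-orthonormal basis of $\mathcal S_s\cap\mathcal W$ by at most $r$ vectors to a $Q$-orthonormal basis $(f_j)$ of $\mathcal S_s$. Then $v_s=\sigma^2\sum_jf_j^2$. By (12), the added vectors contribute at most $Cr/N$ to $\mu(v_s)$.

Let $\Pi$ be the spectral projection of $A$ onto $[0,E']$. By the addition theorem, its kernel has constant diagonal, which is at most $C(E')^{d/(2\alpha)}$. For the remaining basis vectors, Bessel's inequality and (12) give

$$\sum_j(\Pi f_j)(x)^2\le\frac{C(E')^{d/(2\alpha)}}N,\qquad \mu\big((f_j-\Pi f_j)^2\big)\le\frac{CA(f_j)}{E'}\le\frac C{K'N}.$$

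Since $\mu(v_s)\ge cs/N$, every measurable $\Omega$ satisfies

$$\frac{\mu(1_\Omega v_s)}{\mu(v_s)}\le C\Big((KK')^{d/(2\alpha)}\mu(\Omega)+\frac1{K'}+\frac rs\Big).$$

Choose $K$ so that $r\le s$ and $Cr/s\le\beta/3$ with probability at least $1-\beta/2$. Then choose $K'$ and finally $\beta'$ so that each of the other two terms is at most $\beta/3$. ∎

## C UNIFORM INPUTS

**Proof of Theorem 3(a).** For $\nu=\nu_0$, (11) gives $|Q-\mathcal E_N|\le\epsilon_N\mathcal E_N$. The claim about $v$ follows from (8).

For any $P$, choose columns that are orthonormal for $\sigma^2\Psi^{-1}$. The associated functions satisfy $Q(\sum_jy_jf_j)\le|y|^2$ and $v_P=\sigma^2\sum_jf_j^2$. Ky Fan's principle gives $\nu(v_P)\le t_s/(1-\epsilon_N)$.

By (11), the quotients $N\nu_X(f^2)/Q(f)$ and $N\|f\|^2/\mathcal E_N(f)$ differ by at most $C\epsilon_N$. So do their min-max values $N/(N+h_j)$ and $N/(N+a_j)$. With (13), we obtain

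$$|\mu(v_s)-t_s|\le C\epsilon_Ns/N.$$

This is $o(t_s)$ uniformly for $s\le s_1:=\lfloor\epsilon_N^{-1/2}s_{\rm eff}\rfloor$. For larger $s$, use $v_{s_1}\le v_s\le v$ and $t_{s_1}/t_\infty\to1$. ∎

**Proof of Theorem 3(b).** By (a), it suffices to prove $\mu((t_s-v_s)_+)=o(t_s)$. We may assume $s\le Ks_{\rm eff}$ for a fixed $K$. Indeed, replacing $s$ by $\min(s,\lfloor Ks_{\rm eff}\rfloor)$ decreases $v_s$, preserves $s/s_*\to\infty$, and changes $t_s$ by a fraction at most $CK^{1-2\alpha/d}$. From now on $a_s=O(N)$ and $t_s\asymp s/N$, with constants depending on $K$.

*Step 1: most of $\mathcal S_s$ has nearly minimal kinetic energy.* In designs (T) and (S), apply Lemma 2(b) with $E=\min(a_s,N)$ and $\epsilon=u^{-1/4}$. Here $L^d\asymp s$ and $u\to\infty$. With probability tending to one, $r=o(s)$ and

$$|V(f^2)|\le o(1)\big(A(f)+a_s\|f\|^2\big)\quad\text{on }\mathcal W. \tag{17}$$

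In design (A) this holds with $r=0$. All error terms below are uniform in $j\le s$. Since $a_j\sim cj^{2\alpha/d}$, we have $a_{j+r}=a_j+o(a_s)$.

Testing (5) on $\mathcal W\cap\mathrm{span}(Y_1,\dots,Y_{j+r})$ gives $h_j\le a_j+o(a_s)$. By (11) and (17), it follows that

$$A(f)\le(a_j+o(a_s))\|f\|^2\quad\text{on }\mathcal S_j\cap\mathcal W,$$

a space of dimension at least $j-r$.

Let $e_1,e_2,\dots$ be $L^2$-orthonormal eigenvectors of the form $A$ on $\mathcal S_s\cap\mathcal W$, in increasing order. The min-max principle gives $A(e_j)\le a_j+o(a_s)$ for $j\le s-r$. By (6),

$$v_s(x)\ge(1-o(1))\sum_{j\le s-r}\frac{\sigma^2e_j(x)^2}{a_j+N}. \tag{18}$$

*Step 2: these functions are evenly spread.* For $j\le s-r$ put $\varrho_j=\sum_{i\le j}e_i^2$. We claim that $\mu(|\varrho_j-j|)=o(s)$.

Let $q_l=\sum_{i\le j}\langle e_i,Y_l\rangle^2$. Then $0\le q_l\le1$ and $\sum_lq_l=j$. Therefore

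$$\sum_{l>j}(a_l-a_j)q_l\le\sum_{i\le j}\big(A(e_i)-a_i\big)=o(sa_s).$$

Fix $\beta>0$. Let $\Pi$ be the spectral projection of $A$ onto $[0,a_j+\beta a_s]$. Its rank $j'$ satisfies $j\le j'\le j+\beta^{d/(2\alpha)}s+o(s)$. For $l>j'$ we have $a_l-a_j>\beta a_s$ and $a_l\le(1+1/\beta)(a_l-a_j)$. By (12),

$$\sum_{i\le j}\mu\big((e_i-\Pi e_i)^2\big)\le C\sum_{l>j'}\Big(1+\frac{a_l}N\Big)q_l=o(s).$$

Bessel's inequality and the addition theorem give $\sum_{i\le j}(\Pi e_i)^2\le j'$ everywhere. The Cauchy-Schwarz inequality now yields $\mu((\varrho_j-j)_+)\le j'-j+o(s)$. Also $\mu(\varrho_j)=j+o(s)$ by (11). Hence

$$\mu(|\varrho_j-j|)\le2\beta^{d/(2\alpha)}s+o(s),$$

and the claim follows as $\beta\to0$.

*Step 3: summation by parts.* The weights $1/(a_j+N)$ decrease and are at most $1/N$. Thus

$$\mu\Big(\Big|\sum_{j\le s-r}\frac{e_j^2-1}{a_j+N}\Big|\Big)\le\frac1N\max_j\mu(|\varrho_j-j|)=o(t_s).$$

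Together with (18) and $t_s-t_{s-r}=o(t_s)$, this proves the theorem. ∎

## D THE RELU TANGENT KERNEL

The leading order in the following lemma is due to Geifman et al. (2020) and Bietti and Bach (2021). We include a proof because (K) also requires the error term.

**Lemma 5.** *For $h\ge1$ and $b>0$, the kernel (2) satisfies (K) with $2\alpha=d+1$.*

*Proof.* Regard $k=k^{(h)}$ as a function of $\vartheta=\vartheta_0$. We have $(\cos\vartheta_1)'=-(1-\vartheta/\pi)\sin\vartheta$. Hence $1-\cos\vartheta_1=\vartheta^2g(\vartheta)/2$, where $g$ is smooth and positive on $[0,\pi]$ and $g(0)=1$. So $\vartheta_1=2\arcsin(\vartheta\sqrt g/2)$ is smooth on $[0,\pi]$, takes values in $[0,\pi/2]$, and satisfies $\vartheta_1'(0)=1$ and $\vartheta_1'(\pi)=0$.

It follows that $k$ is smooth on $[0,\pi]$. Differentiating (2) gives

$$-k'(0)=\frac{(1+b)h(h+1)}{2\pi}>\frac{|1-b|}\pi\ge|k'(\pi)|. \tag{19}$$

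Since $|x-x'|=2\sin(\vartheta/2)$ and $|x+x'|=2\cos(\vartheta/2)$, we can write

$$k=k'(0)\,|x-x'|-k'(\pi)\,|x+x'|+p(\cos\vartheta)+w(\vartheta).$$

Here $p$ is a cubic polynomial, chosen so that $w,w',w''$ vanish at $0$ and $\pi$. It does not affect degrees $\ell>3$.

By the Funk-Hecke and Rodrigues formulas, the eigenvalues of $|x-x'|$ are

$$-C_d\frac{\Gamma(\ell-\frac12)}{\Gamma(\ell+d+\frac12)}=-C_d\,\ell^{-d-1}\big(1+O(1/\ell)\big),\qquad C_d>0.$$

Those of $|x+x'|$ carry an additional factor $(-1)^\ell$.

Split $w$ smoothly into dyadic pieces $w_t$ at distance about $t$ from one of the two poles. Then $\|\Delta^qw_t\|_{L^1}\le C_qt^{d+3-2q}$. The eigenvalues of a rotation invariant kernel are bounded by its $L^1$ norm. So $w_t$ contributes at most $C_qt^{d+3}\min(1,(t\ell)^{-2q})$ in degree $\ell$. For $2q>d+3$, these contributions sum to $O(\ell^{-d-3})$. Therefore

$$k_\ell=C_d\big(-k'(0)+(-1)^\ell k'(\pi)\big)\,\ell^{-d-1}\big(1+O(1/\ell)\big),$$

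and both constants are positive by (19).

It remains to treat small $\ell$. By (2), $k$ is a power series in $\cos\vartheta$ with nonnegative coefficients. The monomial $\cos^j\vartheta$ has a positive eigenvalue in degree $\ell$ if $j\ge\ell$ and $j-\ell$ is even, and eigenvalue zero otherwise. Positivity of $k_\ell$ for all large $\ell$ therefore implies positivity for every $\ell$. ∎
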